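\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Quantitative Completeness Theorem for\\Semi-Honest Two-Party Computation Primitives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two semi-honest parties can compute any function with information-theoretic security if, besides noiseless communication, they have a ``complete'' primitive (a suitable finite channel with an input and an output for each party).
A primitive is known to be complete exactly when independent inputs can give the parties non-trivial views, that is, views whose Wyner common information exceeds their mutual information.
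We prove a quantitative form of this criterion, with constants that depend neither on the primitive nor on its alphabets.
Let $\Delta$ be the largest squared Hellinger distance from the trivial distributions that the views attain in one use with independent inputs.
With free local computation and noiseless communication, $O((m+\log(1/\epsilon))/\Delta)$ uses suffice to evaluate a circuit with $m$ AND gates with error $\epsilon$.
If the primitive signals in at most one direction, as joint sources and point-to-point channels do, one oblivious transfer with error $1/100$ takes $\Theta(1/\Delta)$ uses.
For arbitrary primitives, $\Omega(1/\sqrt{\Delta})$ uses are necessary, and an example attains this bound.
\end{abstract}

\section{Introduction}

In secure two-party computation, Alice and Bob interact in order to evaluate a possibly randomized function of their inputs.
The outputs must have the prescribed distribution, and each party should see only what it could have simulated from its own input and output.
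Throughout this paper, the parties are semi-honest (passive): they follow the protocol, but may analyze what they have seen with unlimited computing power.
Noiseless communication does not suffice for general secure computation, so the parties are also given {\em primitives}, which are memoryless two-way channels.
A primitive that enables every function to be securely computed is {\em complete}.
The standard example is oblivious transfer\footnote{In oblivious transfer, Alice inputs two bits $(m_0,m_1)$, Bob inputs a bit $c$, and the only output is $m_c$, which goes to Bob.} (OT)~\cite{Kil88}.

Our question is {\em how many uses} of a primitive are needed before its completeness takes effect.
Whether a finite number suffices is well understood.
Following results for noisy channels and sources~\cite{CK88,CMW04,NW08} and for primitives with a single or a common output~\cite{Kil00}, Maji, Prabhakaran, and Rosulek~\cite{MPR12} identified all complete primitives.
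Wang, Ishwar, and Rane~\cite{WIR14} derived the criterion in terms of common information, and showed that any set of incomplete primitives can securely sample only trivial distributions.
The characterization for active adversaries is given in~\cite{KMPS14}.
Constant-rate reductions are also known~\cite{HIKN08,IKOPSW11,KMPS14}, with constants that depend on the primitive.
That dependence has been studied through the OT capacity, which is an amortized quantity~\cite{NW08,AC13,RP14,KW26}, through monotones and one-shot converses~\cite{WW08,PP14,TW15}, and through sufficient conditions for obtaining OT from weak channels~\cite{DKS99,Wul09,HMSS19}.
Functions with growing domains are treated under computational security in~\cite{HNRR06}.
To our knowledge, no earlier result determines the number of uses needed for a single OT within an absolute constant factor, even for the class of joint sources.

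We determine this number for every primitive that signals in at most one direction.
It is of order $1/\Delta$, where $\Delta$ is the largest squared Hellinger distance from triviality produced by one use with independent inputs.
For all other primitives it lies between the orders $1/\sqrt{\Delta}$ and $1/\Delta$, and neither exponent can be improved over the class of all primitives.
The theorem of~\cite{WIR14} corresponds to distinguishing $\Delta=0$ from $\Delta>0$.
Since our constants are absolute, we also obtain a completeness criterion for sequences of primitives with arbitrarily growing alphabets.
The main new tool for achievability is a one-message protocol that moves a constant amount of non-triviality from a source of any size into a single bit.
The converse follows the plan of~\cite{WIR14}, but tracks the distance of the views from triviality.
We count only primitive uses.
Our protocols are not claimed to be efficient in computation or communication, and their constants are very large.

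\section{Problem Formulation}

\subsection{Secure Two-Party Computation Protocols}

We use the protocol model of~\cite{WIR14}, in which all alphabets are finite.
A {\em primitive} is a channel $F(u,v|a,b)$, where Alice supplies $A$ and obtains $U$, while Bob supplies $B$ and obtains $V$.
A {\em source} is a primitive without inputs.
The parties are given a nonempty, possibly infinite, set $\cF$ of primitives.

The {\em views} $R$ of Alice and $S$ of Bob start as their inputs $T_1$ and $T_2$.
A protocol is a fixed finite sequence of steps of the following kinds, each of which appends data to the views.
\begin{itemize}
\item (Local computation) Each party passes its own view through a private channel and records the result.
\item (Message passing) Each party sends the other a function of its view.
\item (Primitive usage) A specified $F\in\cF$ is run with fresh randomness on inputs $A=f(R)$ and $B=g(S)$, for deterministic $f,g$. The views become $(R,U)$ and $(S,V)$.
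\end{itemize}
The outputs $\hat X$ and $\hat Y$ are functions of the respective final views.
The {\em number of uses} counts steps of the third kind.

\subsection{Security Definitions}

Write $d(P,Q):=\frac12\sum_z|P(z)-Q(z)|$.
A protocol computes the function $P_{X,Y|T_1,T_2}$ {\em with error $\epsilon$} if there are channels (simulators) $\sigma_1,\sigma_2$ with the following property.
For all inputs $(t_1,t_2)$, the law of $(R,\hat X,\hat Y)$ at the end of the protocol is within variational distance $\epsilon$ of
\[
P_{X,Y|T_1,T_2}(x,y|t_1,t_2)\,\sigma_1(r|t_1,x),
\]
and the same holds for $(S,\hat X,\hat Y)$ with $\sigma_2(s|t_2,y)$ in place of $\sigma_1$.
Replacing a use of a primitive by a protocol that computes it with error $\epsilon$ adds at most $\epsilon$ to the overall error~\cite{Can00}.

We denote by $N(\cF)$ the least number of uses with which one OT can be computed with error $1/100$.
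It is infinite if there is no such protocol.

\subsection{Secure Two-Party Sampling}

When there are no inputs, we say that the protocol {\em samples} $P_{X,Y}$ with error $\epsilon$.
Privacy is measured in~\cite{WIR14} by conditional mutual information.
For a fixed function, vanishing error in our sense implies vanishing leakage in that sense, because conditional entropy is continuous uniformly in the conditioning alphabet~\cite{AF04}.
For sampling, the reverse implication follows from Pinsker's inequality.
Thus our feasibility and impossibility statements carry over to the definitions of~\cite{WIR14}.

\section{Characterization Results}

\subsection{Preliminaries}

A distribution $P_{X,Y}$ is {\em trivial} if its Wyner common information~\cite{Wyn75} equals its mutual information.
Equivalently, its probability matrix is block diagonal with blocks of rank one, up to the order of rows and columns (see Lemma~\ref{lem:trivial}).

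The Hellinger distance $h$ is the metric given by
\[
h^2(P,Q):=\tfrac12\big\|\sqrt P-\sqrt Q\big\|^2=1-\sum_z\sqrt{P(z)Q(z)},
\]
where $\|\cdot\|$ is the Euclidean norm.
It obeys data processing, and $h^2\le d\le\sqrt2\,h$.
In particular, $\sum_z\min\{P(z),Q(z)\}\le1-h^2(P,Q)$.
We define the {\em distance from triviality} of a pair, a primitive, and a set of primitives by
\begin{align*}
\Delta(X;Y)&:=\min_{Q\text{ trivial}}h^2(P_{X,Y},Q),\\
\Delta(F)&:=\sup_{P_A,P_B}\Delta(A,U;B,V),\\
\Delta(\cF)&:=\sup_{F\in\cF}\Delta(F),
\end{align*}
where $(A,B,U,V)\sim P_AP_BF$.

Up to constant factors, $\Delta(X;Y)$ has a closed form.
Call $X'$ a {\em resample of $X$ given $Y$} if $X$ and $X'$ are conditionally iid given $Y$.
With $p_x:=P_{Y|X=x}$, let
\[
D(X;Y):=\E\,h^2(p_X,p_{X'}).
\]
Lemma~\ref{lem:equiv} will show that $D/24\le\Delta\le410\,D$.

A primitive is {\em one-way signaling} if the law of $U$ given $(a,b)$ does not depend on $b$, or the law of $V$ given $(a,b)$ does not depend on $a$.
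This holds whenever some party has no input or no output.
It therefore covers all sources and all point-to-point channels.

\subsection{Main Results}

The main theorem bounds the cost of secure computation from above, and the power of a given number of uses from the opposite side.
Here and below, $O$, $\Omega$, and $\Theta$ hide absolute constants only.

\begin{thm}\label{thm:main}
Let $\cF$ be any set of finite primitives, and let $\Delta:=\Delta(\cF)$.
The following hold for semi-honest parties.
\begin{enumerate}
\item Suppose that $\Delta>0$ and $0<\epsilon\le1/2$.
A function given by a Boolean circuit with $m$ AND gates, and any number of XOR gates, NOT gates, and uniform random bits, can be computed with error $\epsilon$ with
\[
O\big((m+\log(1/\epsilon))/\Delta\big)\text{ uses.}
\]
\item If $P_{X,Y}$ is sampled with error $\epsilon$ with $n$ uses, then
\[
\Delta(X;Y)=O(\epsilon+n\sqrt\Delta).
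\]
If every primitive in $\cF$ is one-way signaling (the directions may differ), then $\Delta(X;Y)=O(\epsilon+n\Delta)$.
\item If $\Delta=0$, then $N(\cF)=\infty$. Otherwise,
\[
\Omega(1/\sqrt\Delta)\le N(\cF)\le O(1/\Delta),
\]
and $N(\cF)=\Theta(1/\Delta)$ if every primitive in $\cF$ is one-way signaling.
\end{enumerate}
\end{thm}

Changing uniform inputs to other independent inputs only rescales the rows and columns of $P_{(A,U),(B,V)}$.
Hence $\Delta(F)=0$ exactly when uniform inputs give trivial views.
Since circuits approximate every function, the theorem of~\cite{WIR14} follows from parts 1 and 2 by letting $\epsilon\to0$.

For a source, the theorem gives $N=\Theta(1/D(X;Y))$.
For example, two uniform bits that differ with probability $p\in(0,1/2)$ have $D=2p(1-p)(1-2\sqrt{p(1-p)})$, so that $N=\Theta(p^{-1}(1-2p)^{-2})$.
The OT capacity cannot play the role of $\Delta$.
Consider a source that, with probability $p$, delivers $\lceil1/p\rceil$ samples of a fixed non-trivial distribution, and otherwise reports failure to both parties.
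Its capacity stays bounded away from zero as $p\to0$, while $\Delta\le p$.

The next theorem shows that the square root cannot be removed for general primitives.

\begin{thm}\label{thm:example}
For $n\ge4$, let $F_n$ take inputs $a,b\in\{-1,1\}$ and give both parties the same sign $W\in\{-1,1\}$, whose mean is $(a+b)/(2\sqrt n)$.
Then $\Delta(F_n)=\Theta(n^{-2})$ and $N(\{F_n\})=\Theta(n)$.
\end{thm}

The saving comes from using the same hidden inputs many times.
By Theorem~\ref{thm:main}, a protocol that treats $F_n$ as a source, with fresh independent inputs in each use, needs $\Omega(n^2)$ uses.
We do not determine $N$ within a constant factor for every primitive that signals in both directions.
The bounds do, however, decide in all cases whether polynomially many uses suffice.
The following is immediate from Theorem~\ref{thm:main}, where {\em negligible} means $k^{-\omega(1)}$.

\begin{cor}
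Let $(\cF_k)$ be a sequence of sets of finite primitives, with no bound on their alphabets.
Semi-honest OT can be computed with negligible error with $\mathrm{poly}(k)$ uses of $\cF_k$ if and only if $\Delta(\cF_k)\ge1/\mathrm{poly}(k)$ for all large $k$.
If $\Delta(\cF_k)$ is negligible, then any distributions sampled with negligible error with $\mathrm{poly}(k)$ uses are within negligible variational distance of trivial ones.
\end{cor}

\section{Properties of the Distance from Triviality}

This section relates $\Delta$, which is suited to the converse, to $D$, which is suited to building protocols.
We begin by recalling two facts about trivial distributions.

\begin{lem}{\rm\cite{AK74,WIR14}}\label{lem:trivial}
A pair $(X,Y)$ is trivial if and only if $X$ and $Y$ are independent given some $W$ that is almost surely both a function of $X$ and a function of $Y$.
Trivial views remain trivial under local computation and message passing.
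\end{lem}

For the second statement, one keeps the same $W$ after local computation, and appends the messages to $W$ after message passing.
By the first statement, the trivial distributions on given alphabets form a finite union of compact sets, so minima over them are attained.
Rescaling rows and columns by nonnegative factors and normalizing preserves triviality.
In particular, the minimizer defining $\Delta(X;Y)$ may be restricted to the product of the supports of $P_X$ and $P_Y$.
We take these supports as the alphabets $\mathcal X,\mathcal Y$.

The next lemma expresses $D$ as Bob's mean squared error in estimating Alice's belief about $Y$.
It makes $D$ a quantitative version of the redundancy-removal test of~\cite{NW08,WIR14}.

\begin{lem}\label{lem:mmse}
Let $\xi_x:=\sqrt{p_x}\in\mathbb R^{\mathcal Y}$ and $\eta_y:=\E[\xi_X|Y=y]$. Then
\[
D(X;Y)=\E\|\xi_X-\eta_Y\|^2\le\E\|\xi_X-\zeta_Y\|^2
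\]
for every family of vectors $(\zeta_y)$.
Moreover, $1-D$ is multiplicative over independent pairs.
\end{lem}

\begin{IEEEproof}
The $\xi_x$ are unit vectors, and $1-D=\E\langle\xi_X,\xi_{X'}\rangle=\E\|\eta_Y\|^2$.
This gives the equality.
The inequality holds because the conditional mean minimizes the squared error.
For independent pairs, resampling acts on each pair separately, and $\langle\xi_X,\xi_{X'}\rangle$ is a product of independent factors.
\end{IEEEproof}

When $D$ is small, Alice's beliefs can be clustered so that Bob usually knows the cluster.
The greedy rule below is borrowed from rounding methods for facility location~\cite{STA97}.

\begin{lem}\label{lem:round}
Let $P=P_{X,Y}$ and $D=D(X;Y)$.
There are a map $w:\mathcal X\to\mathcal X$ and a trivial $Q$ on $\mathcal X\times\mathcal Y$ such that $P^*(x,y):=P_X(x)\,p_{w(x)}(y)$ satisfies
\[
h^2(P,P^*)\le4D,\qquad d(P^*,Q)\le330D.
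\]
\end{lem}

\begin{IEEEproof}
Let $e(x):=\sum_yp_x(y)\|\xi_x-\eta_y\|^2$, so that $\E\,e(X)=D$.
Visit the symbols $x$ in nondecreasing order of $e(x)$.
If some previously chosen center $c$ has $d(p_x,p_c)\le1/2$, set $w(x):=c$.
Otherwise, make $x$ a center and set $w(x):=x$.
In the first case, the weights $\mu(y):=\min\{p_x(y),p_c(y)\}$ sum to at least $1/2$, so
\begin{align*}
\tfrac12\|\xi_x-\xi_c\|^2
&\le2\sum_y\mu(y)\big(\|\xi_x-\eta_y\|^2+\|\xi_c-\eta_y\|^2\big)\\
&\le2e(x)+2e(c)\le4e(x).
\end{align*}
Thus $2h^2(P,P^*)=\E\|\xi_X-\xi_{w(X)}\|^2\le8D$.

Distinct centers satisfy $\|\xi_c-\xi_{c'}\|\ge d(p_c,p_{c'})>1/2$.
Let $\hat w(y)$ be a center $c$ minimizing $\|\eta_y-\xi_c\|$, and let $\mathcal E:=\{(x,y):w(x)\ne\hat w(y)\}$.
On $\mathcal E$ we have $\|\eta_y-\xi_{w(x)}\|>1/4$.
The inequalities of Markov and Minkowski give $\sqrt{P(\mathcal E)}\le4(1+\sqrt8)\sqrt D$, and therefore
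\[
\sqrt{P^*(\mathcal E)}\le\sqrt{P(\mathcal E)}+\sqrt{8D}\le\sqrt{330D}.
\]
If $P^*(\mathcal E)=1$, any trivial $Q$ will do.
Otherwise, let $Q$ be $P^*$ conditioned on the complement of $\mathcal E$, so that $d(P^*,Q)=P^*(\mathcal E)$.
This $Q$ is proportional to $P_X(x)\,p_{\hat w(y)}(y)\,\mathbf 1\{w(x)=\hat w(y)\}$, and hence is trivial.
\end{IEEEproof}

\begin{lem}\label{lem:equiv}
$D(X;Y)/24\le\Delta(X;Y)\le410\,D(X;Y)$.
\end{lem}

\begin{IEEEproof}
Lemma~\ref{lem:round} gives $\sqrt\Delta\le(2+\sqrt{330})\sqrt D$, which implies the upper bound.

For the lower bound, let $Q$ attain $\Delta$.
Label its blocks by maps $w(x)$ and $\hat w(y)$, assigning symbols of zero $Q$-probability to an arbitrary block.
Let $\zeta_j$ be the square root of the law of $Y$ in block $j$ under $Q$.
The array $\sqrt{P_X(x)}\,\zeta_{w(x)}(y)$ is at distance $\|\sqrt{P_X}-\sqrt{Q_X}\|\le\sqrt{2\Delta}$ from $\sqrt Q$.
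It is thus within $2\sqrt{2\Delta}$ of $\sqrt P$, which means that $\E\|\xi_X-\zeta_{w(X)}\|^2\le8\Delta$.
The event $w(X)\ne\hat w(Y)$ has probability zero under $Q$, and hence at most $2\Delta$ under $P$.
Therefore $\E\|\zeta_{w(X)}-\zeta_{\hat w(Y)}\|^2\le4\Delta$.
By Lemma~\ref{lem:mmse}, $D\le(\sqrt8+2)^2\Delta\le24\Delta$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Converse Result}

Set $\Gamma:=2^{14}\Delta(\cF)$ when proving the bounds for one-way signaling primitives, and $\Gamma:=3\sqrt{\Delta(\cF)}$ when proving the general bounds.
We first show that the views of a sampling protocol with $n$ uses satisfy $\Delta(R;S)\le n\Gamma$.
We then transfer this bound from the views to the outputs.

Applying the triangle inequality for $h$ at every use would lose a factor of $n$.
We therefore work with the triangular discrimination
\[
\Lambda(P,Q):=\sum_z\frac{(P(z)-Q(z))^2}{2(P(z)+Q(z))},
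\]
which satisfies $h^2\le\Lambda\le2h^2$.
Terms with a zero denominator are read as zero.
The following lemma is in the spirit of Jayram's chain rule for the Hellinger distance~\cite{Jay09}.
In it, $PK$ is the joint law of the input and output of a channel $K$ whose input has law $P$.

\begin{lem}\label{lem:chain}
For any distributions $P,Q,Q'$ and channels $K,K'$ on matching alphabets,
\begin{align*}
\Lambda(PK,Q')\le{}&\Lambda(P,Q)+2d(QK',Q')\\
&+4\sum_zQ(z)\,h^2\big(K(\cdot|z),K'(\cdot|z)\big).
\end{align*}
\end{lem}

\begin{IEEEproof}
With $\phi(p,q):=pq/(p+q)$, we have $\Lambda(P,Q)=1-2\sum_z\phi(P(z),Q(z))$.
For $p,q>0$ and distributions $k,k'$, direct expansion gives
\[
\phi(p,q)-\sum_o\phi(pk_o,qk'_o)=\phi(p,q)^2\sum_o\frac{(k_o-k'_o)^2}{pk_o+qk'_o}.
\]
By Cauchy--Schwarz, $pk_o+qk'_o\ge\phi(p,q)(\sqrt{k_o}+\sqrt{k'_o})^2$.
The left side is therefore at most $2\phi(p,q)h^2(k,k')\le2q\,h^2(k,k')$.
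This bound also holds if $p=0$ or $q=0$.
Summing over $z$ proves the lemma when $Q'=QK'$.
The general case follows from $\phi(p,q)-\phi(p,q')\le\max\{q-q',0\}$.
\end{IEEEproof}

The next lemma bounds the two additional terms when a primitive is used on trivial views.

\begin{lem}\label{lem:use}
Let $Q_{R,S}$ be trivial, let $F\in\cF$, and let $A=f(R)$ and $B=g(S)$.
There are a channel $G(u,v|r,s)$ and a trivial law $Q'$ for $((R,U),(S,V))$ such that
\[
2d(QG,Q')+4\,\E_Q\,h^2\big(F(\cdot|A,B),G(\cdot|R,S)\big)\le\Gamma.
\]
\end{lem}

\begin{IEEEproof}
Suppose first that $R=A$ and $S=B$ are independent.
Let $P$ be the law of $X:=(A,U)$ and $Y:=(B,V)$ under $F$.
For the general bound, take $G:=F$ and let $Q'$ attain $\Delta(X;Y)$.
The left side is then at most $2\sqrt{2\Delta(F)}\le\Gamma$.

For a one-way signaling primitive, assume by symmetry that the law of $U$ does not depend on $b$.
Then $X$ is independent of $B$, so every $p_x$ has $B$-marginal $P_B$.
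Consequently, the law $P^*$ of Lemma~\ref{lem:round} has $(A,B)$-marginal $P_AP_B$.
We can thus write $P^*=P_AP_BG$ for a channel $G$, and the expectation in the statement equals $h^2(P,P^*)$.
Let $Q'$ be the trivial law given by that lemma.
The left side is at most $(660+16)D(X;Y)\le676\cdot24\,\Delta(F)\le\Gamma$.
In both cases, $Q'$ involves only inputs $a$ and $b$ of positive probability.

Now let $Q$ be any trivial law, with $W$ as in Lemma~\ref{lem:trivial}.
Given $W=w$, the inputs are independent, so the first case supplies $G_w$ and $Q'_w$.
Let $G$ apply $G_W$ to $(A,B)$.
Define $Q'$ by drawing $W\sim Q_W$, then $(A,U,B,V)\sim Q'_W$, and then, independently, $R\sim Q_{R|W,A}$ and $S\sim Q_{S|W,B}$.
Each of $(R,U)$ and $(S,V)$ determines both $W$ and the block of $Q'_W$.
Given these two labels, they are independent, so $Q'$ is trivial.
The same experiment with $Q_{A|W}Q_{B|W}G_W$ in place of $Q'_W$ produces $QG$.
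The claim follows by averaging over $W$.
\end{IEEEproof}

Consider the quantity $M:=\min_{Q\text{ trivial}}\Lambda(P_{R,S},Q)$ during a sampling protocol, whose steps we define arbitrarily on views of probability zero.
Initially $M=0$.
Before each step, let $Q$ be a minimizer, and let $K$ be the channel that the step applies.
For local computation and message passing, $QK$ is trivial by Lemma~\ref{lem:trivial}.
Lemma~\ref{lem:chain} with $K'=K$ and $Q'=QK$ then shows that $M$ does not increase.
For a primitive usage, Lemmas~\ref{lem:chain} and~\ref{lem:use} show that $M$ increases by at most $\Gamma$.
Since $h^2\le\Lambda$, the final views satisfy
\begin{equation}\label{eq:views}
\Delta(R;S)\le n\Gamma.
\end{equation}

It remains to use the security of the protocol.

\begin{lem}\label{lem:extract}
If a protocol with final views $(R,S)$ samples $P_{X,Y}$ with error $\epsilon$, then $D(X;Y)\le19\epsilon+2D(R;S)$.
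\end{lem}

\begin{IEEEproof}
Define the conditional laws of the target arbitrarily outside its support.
Under Alice's simulated law, $Y$ given $(R,X)$ has law $p_X$.
Both this simulated law and its $(R,X)$-marginal are within $\epsilon$ of the real ones.
This, and the same argument for Bob, give
\[
\E\,d(P_{\hat Y|R},p_{\hat X})\le2\epsilon,\quad
\E\,d(P_{\hat X|S},P_{X|Y=\hat Y})\le2\epsilon.
\]
Let $R'$ be a resample of $R$ given $S$, and let $\hat X'$ be the output computed from $R'$.
By the second inequality, drawing $\hat X'$ from $P_{X|Y=\hat Y}$ instead changes the law of $(\hat X,\hat X')$ by at most $2\epsilon$.
Replacing $(\hat X,\hat Y)$ by $(X,Y)$ changes it by at most $\epsilon$ more. Hence
\[
D(X;Y)\le3\epsilon+\E\,h^2(p_{\hat X},p_{\hat X'}).
\]
Data processing gives $\E\,h^2(P_{\hat Y|R},P_{\hat Y|R'})\le D(R;S)$, where $P_{\hat Y|R'}$ denotes the kernel $P_{\hat Y|R}$ evaluated at $R'$.
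By the first inequality above and the triangle inequality,
\[
\E\,h^2(p_{\hat X},p_{\hat X'})\le\big(2\sqrt{2\epsilon}+\sqrt{D(R;S)}\big)^2,
\]
which is at most $16\epsilon+2D(R;S)$.
\end{IEEEproof}

Together, \eqref{eq:views} and Lemmas~\ref{lem:equiv} and~\ref{lem:extract} yield
\begin{equation}\label{eq:converse}
\Delta(X;Y)/410\le D(X;Y)\le19\epsilon+48\,n\Gamma,
\end{equation}
which proves part 2.

An OT protocol run on uniform inputs samples $X=(m_0,m_1)$ and $Y=(c,m_c)$ with the same error.
A resample $X'$ differs from $X$ with probability $1/2$, and in that case $h^2(p_X,p_{X'})=1/2$.
Thus $D(X;Y)=1/4$.
With $\epsilon=1/100$, \eqref{eq:converse} gives $n\Gamma\ge1/800$, which proves the lower bounds in part 3.

\subsection{Achievability Result}

We now prove part 1.
It includes the upper bound in part 3, because OT has a circuit with one AND gate.
The construction has four steps.
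\begin{enumerate}
\item With $O(1/\Delta)$ uses, generate one sample of a source with $D\ge47/48$.
\item From that sample, obtain a bit held by Bob such that he is uncertain about Alice's belief about it.
\item From a constant number of these bits, obtain an OT with small constant error.
\item Reduce the error and evaluate the circuit.
\end{enumerate}
Step 2 removes the dependence on the alphabets.
Step 4 uses known techniques.

\emph{Step 1)}
Choose $F\in\cF$ and independent inputs with $\Delta(A,U;B,V)\ge\Delta/2$.
By Lemma~\ref{lem:equiv}, $D(A,U;B,V)\ge\Delta/820$.
Let $(X,Y)$ be the views after $\lceil3300/\Delta\rceil$ independent repetitions.
By Lemma~\ref{lem:mmse}, $1-D(X;Y)\le e^{-4}<1/48$.

\emph{Step 2)}
Bob will hide $Y$ in a random list of decoys.
Ideally, a few decoys would look about as plausible to Alice as $Y$ does.
The right density of decoys depends on $p_X(Y)$, which may be unknown to both parties and may range over arbitrarily many scales.
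The next lemma shows that using a median is enough.

\begin{lem}\label{lem:bit}
Suppose that the parties hold $(X,Y)$ with $D(X;Y)\ge47/48$.
One message from Bob produces views $(R,S)$ and a bit $Z$, determined by $S$, such that
\begin{equation}\label{eq:bit}
\E\,h^2\big(P_{Z|R}(\cdot|R),P_{Z|R}(\cdot|R')\big)\ge10^{-10},
\end{equation}
where $R'$ is a resample of $R$ given $S$.
\end{lem}

\begin{IEEEproof}
For each $y$, let $q_y\in(0,1]$ be a median of $p_X(y)$ given $Y=y$, and put $\omega_x(y):=p_x(y)/q_y$.
Given $Y$, each of the events $\omega_X(Y)\le1$ and $\omega_X(Y)\ge1$ then has probability at least $1/2$.

Bob forms a set $L$ that contains $Y$, and contains each other $y$ independently with probability $q_y$.
He draws a uniformly random function $\kappa:\mathcal Y\to\{0,1\}$, sends $(L,\kappa)$, and sets $Z:=\kappa(Y)$.
Thus $R=(X,L,\kappa)$, $S=(Y,L,\kappa)$, and $R'=(X',L,\kappa)$, where $X'$ is a resample of $X$ given $Y$.
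Given $Y$, the variables $X,X',L,\kappa$ are independent.

For a fixed set $\ell$, the probability $\Pr(L=\ell|Y=y)$ is proportional to $\mathbf 1\{y\in\ell\}/q_y$.
Alice's posterior on $Y$, when she holds $x$, is therefore
\[
\pi_x(y):=\frac{\omega_x(y)\mathbf 1\{y\in L\}}{t_x},\qquad t_x:=\sum_{y\in L}\omega_x(y).
\]
For $x\in\{X,X'\}$, the total weight of the decoys satisfies
\begin{equation}\label{eq:decoy}
\E[t_x-\omega_x(Y)\mid X,X',Y]=\sum_{y\ne Y}p_x(y)\le1.
\end{equation}

We first separate $\pi_X$ from $\pi_{X'}$ in variational distance.
Condition on $(X,X',Y)=(x,x',y_0)$ in the event
\[
\mathcal E:=\{\omega_X(Y)\le1\le\omega_{X'}(Y)\}.
\]
Let $\mathcal D:=\{y:\omega_{x'}(y)<\omega_x(y)\le1\}$, which does not contain $y_0$.
For $y\in\mathcal D$, we have $\E[t_x|y\in L]\le\omega_x(y_0)+\omega_x(y)+1\le3$.
Jensen's inequality gives $\E\,\pi_x(y)\ge q_y\omega_x(y)/3=p_x(y)/3$.
Since $t_{x'}\ge1$, we also have $\E\,\pi_{x'}(y)\le p_{x'}(y)$.
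Writing $\lambda_x:=\sum_{y:\,\omega_x(y)\le1}p_x(y)$, we obtain, under this conditioning,
\begin{align*}
\E\,d(\pi_x,\pi_{x'})&\ge\sum_{y\in\mathcal D}\big(p_x(y)/3-p_{x'}(y)\big)\\
&\ge\lambda_x/3-\sum_y\min\{p_x(y),p_{x'}(y)\}.
\end{align*}
The last sum has unconditional mean at most $1-D(X;Y)\le1/48$.
By the median property, $\E\lambda_X\ge1/2$ and
\[
\E[\lambda_X\mathbf 1_{\mathcal E}]\ge\tfrac12\E\big[\lambda_X\mathbf 1\{\omega_X(Y)\le1\}\big]=\tfrac12\E\lambda_X^2\ge\tfrac18.
\]
Consequently,
\begin{equation}\label{eq:tv}
\E\,d(\pi_X,\pi_{X'})\ge\tfrac1{24}-\tfrac1{48}=\tfrac1{48}.
\end{equation}

Next we bound $\gamma:=\E\|\pi_X-\pi_{X'}\|^2$ from below.
Let $\theta:=10^{-3}$ and $s:=\Pr(\pi_X(Y)<\theta)$.
The event that $\pi_X(Y)<\theta$ and $\omega_{X'}(Y)\ge1$ has probability at least $s/2$.
On this event, $\pi_{X'}(Y)\ge2\theta$ forces $\|\pi_X-\pi_{X'}\|>\theta$, while $\pi_{X'}(Y)<2\theta$ forces $t_{X'}-\omega_{X'}(Y)>499$.
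By Markov's inequality and \eqref{eq:decoy},
\[
s\le2\gamma/\theta^2+2/499.
\]
Because $\pi_X$ is the true posterior, $s$ is the expected total $\pi_X$-mass of the symbols with $\pi_X(y)<\theta$.
There are at most $1/\theta$ other symbols.
Split $d=\sum_y\max\{\pi_X(y)-\pi_{X'}(y),0\}$ accordingly, and apply Cauchy--Schwarz to the second group.
With \eqref{eq:tv}, this gives
\[
1/48\le2\gamma/\theta^2+2/499+\sqrt{\gamma/\theta},
\]
and hence $\gamma>10^{-9}$.

Finally, the two laws of $Z$ in \eqref{eq:bit} are at variational distance $|\sum_y(\pi_X(y)-\pi_{X'}(y))(\kappa(y)-\frac12)|$.
The mean square of this quantity is $\gamma/4$.
Since $h^2\ge d^2/2$, the left side of \eqref{eq:bit} is at least $\gamma/8$.
\end{IEEEproof}

\emph{Step 3)}
Alice will find two nearly equally likely candidates for a string of Bob's, and he will know only one of them.
Letting the OT sender decode two candidates is also the principle of the reverse reconciliation protocol of Koyama and Watanabe~\cite{KW26}, which uses linear hashing under a symmetry condition.
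We use random lists, which need no symmetry.

\begin{lem}\label{lem:weak}
There is a sequence $\epsilon_k\to0$ with the following property.
For any views $(R,S)$ and any bit $Z$, determined by $S$, that satisfy \eqref{eq:bit}, one OT can be computed with error $\epsilon_k$ from $k^6$ independent copies of $(R,S)$.
\end{lem}

\begin{IEEEproof}
In this proof, $(R,S,Z)$ denotes a block of $k$ copies, so that $Z\in\{0,1\}^k$.
Write $\pi_r:=P_{Z|R=r}$.
Since $1-h^2$ is multiplicative,
\begin{equation}\label{eq:overlap}
\E\sum_z\min\{\pi_R(z),\pi_{R'}(z)\}\le\nu_k:=(1-10^{-10})^k.
\end{equation}
We have $\pi_R(Z)\ge2^{-k-1}$ with probability at least $1/2$.
The range $[2^{-k-1},1]$ is covered by at most $3k^2$ intervals of the form $[\tau,(1+1/k)\tau)$.
Hence there is a fixed $\tau\le1$ for which the sets
\[
\cC_r:=\{z:\tau\le\pi_r(z)<(1+1/k)\tau\}
\]
satisfy $\Pr(Z\in\cC_R)\ge1/(6k^2)$.
Note that $\pi_r(\cC_r)/2\le\tau|\cC_r|\le1$.
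One {\em attempt} uses one block, as follows.
\begin{itemize}
\item Bob draws a uniform bit $J$ and two independent sets $L,L'\subseteq\{0,1\}^k$, each containing every string independently with probability $\tau/2$.
He sends $(L_0,L_1)$, where $L_J:=L\cup\{Z\}$ and $L_{1-J}:=L'$.
\item Alice announces failure unless each $L_j\cap\cC_R$ is a singleton $\{Z_j\}$.
If both are, she sends independent uniformly random functions $f:\{0,1\}^k\to\{1,\dots,k^5\}$ and $g:\{0,1\}^k\to\{0,1\}$, along with the tags $f(Z_0),f(Z_1)$.
\item Bob announces success if $f(Z_J)=f(Z)$, and failure otherwise.
Alice's keys are $g(Z_0),g(Z_1)$, and Bob's key is $g(Z)$.
\end{itemize}
For the analysis, regard $f$ and $g$ as drawn in advance.

{\em Correctness.}
Let $\cG$ be the event that both intersections are singletons and $Z\in\cC_R$.
On $\cG$, we have $Z_J=Z$ and the attempt succeeds.
Given $R=r$, the set $L$ misses $\cC_r$ with probability at least $1/2$, and $L'$ meets it exactly once with probability at least $\tau|\cC_r|/4$. Thus
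\[
\Pr(\cG)\ge\E\big[\pi_R(\cC_R)^2\big]/16\ge1/(576k^4).
\]
Success outside $\cG$ requires $Z_J\ne Z$ and equal tags, which has probability at most $k^{-5}$.
Hence $\Pr(\cG|\text{success})\ge1-576/k$.

{\em Privacy for Bob.}
For $z\in\ell$, we have $\Pr(L\cup\{z\}=\ell)=(2/\tau)\Pr(L=\ell)$.
Fix a successful view of Alice, with candidates $z_0,z_1$.
The probability that this view occurs together with $\cG$ and $J=j$ is $\pi_r(z_j)$ times a factor that does not depend on $j$.
The two values $\pi_r(z_j)$ are within a factor $1+1/k$ of each other.
Given success, $J$ is therefore within $O(1/k)$ of a uniform bit independent of Alice's view.

{\em Privacy for Alice.}
Let $\psi(r,L')$ be the element of $L'\cap\cC_r$ if there is exactly one, and leave it undefined otherwise.
On success, $Z_{1-J}=\psi(R,L')$.
Put $V:=(S,J,L,L',f)$, whose last four entries are independent of $(R,R',S)$. Then
\begin{align*}
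&\Big(\E\max_z\Pr(\psi(R,L')=z|V)\Big)^2\\
&\quad\le\E\sum_z\Pr(\psi(R,L')=z|V)^2\\
&\quad\le\Pr(L'\cap\cC_R\cap\cC_{R'}\ne\emptyset)
\le\tau\,\E|\cC_R\cap\cC_{R'}|\le\nu_k,
\end{align*}
where the last step uses \eqref{eq:overlap}.
The pair of tags takes at most $k^{10}$ values.
So, given success, $Z_{1-J}$ can be guessed from $V$ and the tags with probability at most $\beta_k:=576k^{14}\sqrt{\nu_k}$, which tends to zero.
The function $g$ is independent of these variables and of success.
By the leftover hash lemma~\cite{DORS08}, $g(Z_{1-J})$ is within $\sqrt{\beta_k}$ of a uniform bit independent of Bob's view.

The parties make $k^5$ independent attempts and use the first successful one.
All attempts fail with probability at most $e^{-k/576}$, in which case they stop and Bob outputs $0$.
Given the public pattern of successes, the other attempts are independent of the selected one.
For OT inputs $(m_0,m_1)$ and $c$, Bob sends $c\oplus J$.
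Alice replies with $m_i\oplus g(Z_{i\oplus c\oplus J})$ for $i=0,1$, and Bob unmasks reply $c$ with $g(Z)$.
Each simulator runs the attempts by itself.
Alice's simulator replaces $c\oplus J$ by a uniform bit.
Bob's simulator uses $m_c\oplus g(Z)$ as reply $c$ and a uniform bit as the other reply.
The estimates above bound the error by a quantity that depends only on $k$ and tends to zero.
\end{IEEEproof}

\emph{Step 4)}
A circuit as in part 1 can be computed with zero error from $2m$ ideal OTs~\cite{GMW87,GV87}.
It thus suffices to compute a batch of $t$ OTs with error $2^{1-t}$ with $O(t/\Delta)$ uses, whenever $t\ge16$ is a power of $16$.
Indeed, we can take the least such $t\ge\max\{2m,\log_2(2/\epsilon)\}$, run the batch on random inputs, and later convert each OT to the required inputs by the masking used above.

We use an error-tolerant combiner built from algebraic-geometric secret sharing, following~\cite{CC06,HIKN08,IKOPSW11}, and include the argument to show that its constants are absolute.
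Let $\mathbb F$ be the field with $256$ elements.
Consider the function that takes $(a,r)\in\mathbb F^2$ from Alice and $b\in\mathbb F$ from Bob, and gives Bob $ab+r$.
It has a circuit of constant size.
By Steps 1--3 and composition, it can be computed with error $2^{-20}$ with $O(1/\Delta)$ uses.
Run this protocol independently $11t$ times on uniform inputs.
Instance $i$ gives views $(R_i,S_i)$, and Bob obtains $z_i=a_ib_i+r_i+E_i$, where $\Pr(E_i\ne0)\le2^{-20}$.

The joint law $P$ of $a_i$ and $(S_i,E_i)$ is within $2^{-20}$ of one in which $a_i$ is uniform and independent of $(S_i,E_i)$.
Hence $256\sum_{s,e}\min_aP(a,s,e)\ge1-2^{-12}$.
Using auxiliary coins, we can therefore define an event of probability at least $1-2^{-12}$, given which $a_i$ is exactly uniform and independent of $(S_i,E_i)$.
Outside this event, call $a_i$ {\em exposed}.
Define exposure of $b_i$ to $R_i$ in the same way.
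The probability that more than $t$ of the $a_i$ are exposed is at most $2^{11t}2^{-12t}=2^{-t}$.
The same bound holds for exposed $b_i$ and for nonzero $E_i$.

By~\cite{GS96}, there is a function field over $\mathbb F$ with genus at most $t$ and at least $15t$ rational places.
Fix distinct rational places $\mathsf O,\mathsf P_1,\dots,\mathsf P_{11t},\mathsf Q_1,\dots,\mathsf Q_t$.
Let $\cL_j$ be the space of functions with no poles except one of order at most $j$ at $\mathsf O$.
We use three standard facts~\cite{Sti09}.
Products of elements of $\cL_{4t}$ lie in $\cL_{8t}$.
A nonzero element of $\cL_{8t}$ has at most $8t$ zeros.
By the Riemann--Roch theorem, evaluation of $\cL_{4t}$ at any $2t$ rational places other than $\mathsf O$ is onto $\mathbb F^{2t}$.

Let the OT inputs be $(m_{j,0},m_{j,1})$ and $c_j$, for $j\le t$.
Alice draws $\alpha\in\cL_{4t}$ and $\rho\in\cL_{8t}$, and Bob draws $\beta\in\cL_{4t}$, independently and uniformly subject to
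\begin{gather*}
\alpha(\mathsf Q_j)=m_{j,1}-m_{j,0},\\
\rho(\mathsf Q_j)=m_{j,0},\qquad\beta(\mathsf Q_j)=c_j.
\end{gather*}
Put $\chi:=\alpha\beta+\rho\in\cL_{8t}$, so that $\chi(\mathsf Q_j)=m_{j,c_j}$.
For each $i$, Bob sends $b_i':=\beta(\mathsf P_i)-b_i$.
Alice replies with $a_i':=\alpha(\mathsf P_i)-a_i$ and $r_i':=a_ib_i'+\rho(\mathsf P_i)-r_i$.
Bob computes
\[
a_i'\beta(\mathsf P_i)+z_i+r_i'=\chi(\mathsf P_i)+E_i.
\]
The evaluations of $\cL_{8t}$ at the $\mathsf P_i$ form a code of distance at least $3t$.
If at most $t$ of the $E_i$ are nonzero, Bob recovers $\chi$ and thus his outputs.

Bob's view is a function of $\beta$, $\chi$, and $(S_i,E_i,a_i')_i$.
Given $\alpha$, $\beta$, and all the instances, $\chi$ is uniform among the elements of $\cL_{8t}$ that agree with his correct outputs.
Condition on the set of exposed $a_i$, and suppose that it has size at most $t$.
The values $\alpha(\mathsf P_i)$ on this set are jointly uniform, whatever Alice's inputs are.
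Each remaining value is masked by an unexposed $a_i$.
Hence $(a_i')_i$ is uniform and independent of $(\beta,\chi,(S_i,E_i)_i)$, and Bob's view can be simulated from his inputs and outputs.
Likewise, if at most $t$ of the $b_i$ are exposed, then $(b_i')_i$ is uniform and independent of $(\alpha,\rho,(R_i)_i)$.
The total error is at most $2\cdot2^{-t}$.
This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:example}}

We show that $\Delta(F_n)\le1/(8n^2)$ and $N(\{F_n\})=O(n)$.
Both matching lower bounds then follow from $N=\Omega(1/\sqrt\Delta)$.

Let $P$ be the law of $((A,W),(B,W))$ for any independent inputs.
Put $\lambda:=(1-1/n)^{-1/2}\le1+1/n$.
Form $Q$ by multiplying the entries of $P$ with $a=b$ by $\lambda$ and normalizing.
Up to row and column scaling, the block of $Q$ indexed by $w$ is
\[
\begin{pmatrix}\lambda(1+w/\sqrt n)&1\\1&\lambda(1-w/\sqrt n)\end{pmatrix}.
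\]
This matrix has determinant zero, so $Q$ is trivial.
On the common support, $Q/P\in[1/\lambda,\lambda]$, and thus $|\sqrt{Q/P}-1|\le1/(2n)$.
Hence $h^2(P,Q)\le1/(8n^2)$.

Now let the parties draw uniform inputs once and use $F_n$ on them $n$ times.
Their views are $X=(A,W^n)$ and $Y=(B,W^n)$.
The block of $P_{X,Y}$ indexed by $w^n$ is
\[
2^{-n-2}\begin{pmatrix}\ell_+&1\\1&\ell_-\end{pmatrix},\qquad
\ell_\pm:=\prod_{i=1}^n\Big(1\pm\frac{w_i}{\sqrt n}\Big).
\]
Here $\ell_+\ell_-=(1-1/n)^n\in[1/4,1/e]$, so $\ell_++\ell_-\ge1$.
The average of $\ell_++\ell_-$ over all strings $w^n$ is $2$, so at least half of the strings have $\ell_++\ell_-\le4$.
For such a string, the two normalized rows are at variational distance
\[
\frac{1-\ell_+\ell_-}{(1+\ell_+)(1+\ell_-)}\ge\frac{1-1/e}{9}>\frac1{15}.
\]
The probability that this string occurs and that a resample $X'$ given $Y$ differs from $X$ is
\[
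2^{-n-2}\Big(\frac{2\ell_+}{1+\ell_+}+\frac{2\ell_-}{1+\ell_-}\Big)\ge\frac{2^{-n}}{10}.
\]
Using $h^2\ge d^2/2$, we get $D(X;Y)\ge\frac12\cdot\frac1{10}\cdot\frac1{450}=\frac1{9000}$.
By Lemma~\ref{lem:equiv} and Theorem~\ref{thm:main}, $O(1)$ samples of the source $P_{X,Y}$ give an OT with error $1/100$.
Each sample costs $n$ uses of $F_n$, so $N(\{F_n\})=O(n)$.

\begin{thebibliography}{99}

\bibitem{Kil88} J. Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. STOC}, 1988.

\bibitem{CK88} C. Cr\'epeau and J. Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS}, 1988.

\bibitem{CMW04} C. Cr\'epeau, K. Morozov, and S. Wolf, ``Efficient unconditional oblivious transfer from almost any noisy channel,'' in \emph{Proc. SCN}, 2004.

\bibitem{NW08} A. C. A. Nascimento and A. Winter, ``On the oblivious-transfer capacity of noisy resources,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.

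\bibitem{Kil00} J. Kilian, ``More general completeness theorems for secure two-party computation,'' in \emph{Proc. STOC}, 2000.

\bibitem{MPR12} H. K. Maji, M. Prabhakaran, and M. Rosulek, ``A unified characterization of completeness and triviality for secure function evaluation,'' in \emph{Proc. INDOCRYPT}, 2012.

\bibitem{WIR14} Y. Wang, P. Ishwar, and S. Rane, ``An elementary completeness proof for secure two-party computation primitives,'' arXiv preprint, Feb. 2014.

\bibitem{KMPS14} D. Kraschewski, H. K. Maji, M. Prabhakaran, and A. Sahai, ``A full characterization of completeness for two-party randomized function evaluation,'' in \emph{Proc. EUROCRYPT}, 2014.

\bibitem{HIKN08} D. Harnik, Y. Ishai, E. Kushilevitz, and J. B. Nielsen, ``OT-combiners via secure computation,'' in \emph{Proc. TCC}, 2008.

\bibitem{IKOPSW11} Y. Ishai, E. Kushilevitz, R. Ostrovsky, M. Prabhakaran, A. Sahai, and J. Wullschleger, ``Constant-rate oblivious transfer from noisy channels,'' in \emph{Proc. CRYPTO}, 2011.

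\bibitem{AC13} R. Ahlswede and I. Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{Information Theory, Combinatorics, and Search Theory}, Springer, 2013.

\bibitem{RP14} K. S. Rao and V. M. Prabhakaran, ``A new upperbound for the oblivious transfer capacity of discrete memoryless channels,'' in \emph{Proc. ITW}, 2014.

\bibitem{KW26} S. Koyama and S. Watanabe, ``A new lower bound on oblivious transfer capacity via reverse reconciliation,'' arXiv:2612.46743.

\bibitem{WW08} S. Wolf and J. Wullschleger, ``New monotones and lower bounds in unconditional two-party computation,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.

\bibitem{PP14} V. M. Prabhakaran and M. M. Prabhakaran, ``Assisted common information with an application to secure two-party sampling,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.

\bibitem{TW15} H. Tyagi and S. Watanabe, ``Converses for secret key agreement and secure computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

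\bibitem{DKS99} I. Damg{\aa}rd, J. Kilian, and L. Salvail, ``On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions,'' in \emph{Proc. EUROCRYPT}, 1999.

\bibitem{Wul09} J. Wullschleger, ``Oblivious transfer from weak noisy channels,'' in \emph{Proc. TCC}, 2009.

\bibitem{HMSS19} I. Haitner, N. Mazor, R. Shaltiel, and J. Silbak, ``Channels of small log-ratio leakage and characterization of two-party differentially private computation,'' in \emph{Proc. TCC}, 2019.

\bibitem{HNRR06} D. Harnik, M. Naor, O. Reingold, and A. Rosen, ``Completeness in two-party secure computation: A computational view,'' \emph{J. Cryptology}, vol. 19, 2006.

\bibitem{Can00} R. Canetti, ``Security and composition of multiparty cryptographic protocols,'' \emph{J. Cryptology}, vol. 13, 2000.

\bibitem{AF04} R. Alicki and M. Fannes, ``Continuity of quantum conditional information,'' \emph{J. Phys. A}, vol. 37, 2004.

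\bibitem{Wyn75} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.

\bibitem{AK74} R. Ahlswede and J. K\"orner, ``On common information and related characteristics of correlated information sources,'' in \emph{7th Prague Conf. Information Theory}, 1974.

\bibitem{STA97} D. B. Shmoys, \'E. Tardos, and K. Aardal, ``Approximation algorithms for facility location problems,'' in \emph{Proc. STOC}, 1997.

\bibitem{Jay09} T. S. Jayram, ``Hellinger strikes back: A note on the multi-party information complexity of AND,'' in \emph{Proc. APPROX--RANDOM}, 2009.

\bibitem{DORS08} Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, ``Fuzzy extractors: How to generate strong keys from biometrics and other noisy data,'' \emph{SIAM J. Comput.}, vol. 38, 2008.

\bibitem{GMW87} O. Goldreich, S. Micali, and A. Wigderson, ``How to play any mental game,'' in \emph{Proc. STOC}, 1987.

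\bibitem{GV87} O. Goldreich and R. Vainish, ``How to solve any protocol problem: An efficiency improvement,'' in \emph{Proc. CRYPTO}, 1987.

\bibitem{CC06} H. Chen and R. Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.

\bibitem{GS96} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol. 61, 1996.

\bibitem{Sti09} H. Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.

\end{thebibliography}

\end{document}
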